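# How much can be gained over piecewise constant prolongation in two-grid methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic theory of aggregation-based two-grid methods allows an arbitrary prolongation vector on each aggregate. We bound what this freedom, and that of richer prolongations, can achieve for symmetric positive definite, diagonally dominant M-matrices. The measure is the approximation constant $\mu_D$, which determines the convergence factor with one damped Jacobi smoothing step.

Any prolongation with one vector per aggregate can be rounded, aggregate by aggregate, to one with entries 0 and 1, while $\mu_D$ grows by a factor less than 29. With two vectors per aggregate, the corresponding statement is false. However, if aggregates may be chosen anew and need not be connected, a prolongation with $n_c$ columns and at most $m$ vectors per aggregate is matched by at most $(1+\varepsilon)n_c+1$ piecewise constant vectors, up to a factor $O_\varepsilon(\log 2m)$. The same holds for well-conditioned prolongations with at most $m$ nonzero entries per row. These factors are independent of the matrix and of $n_c$, and the Poisson problem in high dimension shows that the order $\log m$ is optimal.

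## 1. Introduction

This paper concerns two-grid methods for linear systems
$$Ax=b \tag{1.1}$$
whose $n\times n$ matrix is symmetric positive definite (SPD) and diagonally dominant. With a simple smoother, convergence is governed by a constant $\mu_D(P)$, which measures how well the range of the $n\times n_c$ prolongation $P$ approximates vectors of low energy [10]. The cheapest prolongations are piecewise constant: the unknowns are grouped into aggregates, and the columns of $P$ are their indicator vectors.

Napov and Notay [17] bound $\mu_D$ by the worst of a family of local quantities, one per aggregate. They allow an arbitrary vector $p^{(k)}$ on the $k$-th aggregate, and show that the local quantity is minimized by a local eigenvector. They also observe that, in their examples, the constant vector is often best. This leaves open how much the true constant $\mu_D$ can be reduced by optimizing all the $p^{(k)}$ together. The local theory does not decide this, since in general it gives only an upper bound.

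The question matters because much setup work goes into such vectors. They are computed adaptively in [5, 8], and their effect on the quality of an aggregation is studied in [7]. Spectral methods retain several eigenvectors per aggregate [6, 13]. The analyses of these methods bound $\mu_D$ from above. In the other direction, $\mu_D(P)\ge1/\lambda_{n_c+1}(D^{-1}A)$ for every $P$, with equality for global eigenvectors [10, 20], but this gives no comparison with piecewise constants.

The closest comparisons that we know come from spectral graph partitioning. Kwok et al. [14] approximate a vector of low energy by a step function, on a partition that depends on the vector. Single partitions are obtained in [18], with losses polynomial in the number of parts, and in [19], under a gap assumption. In multigrid, $n_c$ is proportional to $n$ and no gap is available, so that estimates independent of $n_c$ are needed.

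Here we prove such estimates. For a diagonally dominant M-matrix, replacing each $p^{(k)}$ by the 0/1 vector closest to it in angle gives a prolongation $Q$ with
$$\mu_D(Q)\le\tfrac{256}{9}\,\mu_D(P).$$
Nothing is assumed about the size, shape or quality of the aggregates, or about the sparsity and coefficients of $A$. Thus no procedure for choosing the $p^{(k)}$, however expensive, gains more than an absolute constant over merely deciding which nodes to leave out of their aggregates. We then show that, if slightly more aggregates are allowed and may be chosen anew, the largest gain from $m$ vectors per aggregate is of order $\log m$.

Both results rest on one observation. The approximation property holds also for Lipschitz images of a vector of low energy, because these have low energy too. If the image is sufficiently curved, it can be close to the range of $P$ only when the original entries cluster around few values.

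Section 2 fixes the setting. Section 3 treats one vector per aggregate, and Section 4 treats richer prolongations. Each of the last two ends with examples that assess the sharpness of its estimate.

## 2. Two-grid setting

Throughout, $A=(a_{ij})$ is SPD and $D=\operatorname{diag}(d_i)$ is any positive diagonal matrix. All examples use $D=\operatorname{diag}(A)$. For $P$ of full column rank $n_c$, let $\pi_P=P(P^TDP)^{-1}P^TD$ and
$$\mu_D(P)=\max_{v\ne0}\frac{\|(I-\pi_P)v\|_D^2}{v^TAv}. \tag{2.1}$$
The given prolongation always has $1\le n_c<n$. The numerator in (2.1) is the squared $D$-distance from $v$ to the range of $P$, so enlarging the range cannot increase $\mu_D$.

With a single smoothing step and the smoother $\omega^{-1}D$, where $\omega^{-1}\ge\lambda_{\max}(D^{-1}A)$, the Galerkin two-grid method has convergence factor
$$\rho(P)=1-\omega/\mu_D(P); \tag{2.2}$$
see [17, Theorem 3.1]. If $c_1D\preceq X\preceq c_2D$, the analogous constant $\mu_X$ lies between $c_1\mu_D$ and $c_2\mu_D$. Our comparisons therefore hold for $\mu_X$ with an extra factor $c_2/c_1$.

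An *aggregation* is a partition of $\{1,\dots,n\}$; as in [17], its parts need not be connected in the graph of $A$. Its *piecewise constant prolongation* has the indicator vectors of the parts as columns. We say that $P$ has *at most $m$ vectors per aggregate* if every column is supported in one aggregate and every aggregate supports at most $m$ columns. With exactly one vector per aggregate, after reordering,
$$P=\operatorname{blockdiag}\bigl(p^{(1)},\dots,p^{(n_c)}\bigr),\qquad p^{(k)}\neq0. \tag{2.3}$$
The restriction of $v$ to the $k$-th aggregate is $v^{(k)}$, and it is measured in the corresponding restriction of the $D$-norm.

The matrix $A$ is *diagonally dominant* if $s_i=a_{ii}-\sum_{j\ne i}|a_{ij}|\ge0$ for all $i$. It is an *M-matrix* if $a_{ij}\le0$ for $i\neq j$.

We shall test (2.1) on several vectors at once. For a matrix $F$ with rows $F_1,\dots,F_n$, put $\|F\|_D^2=\sum_id_i|F_i|^2$ and $\mathcal E(F)=\operatorname{tr}(F^TAF)$. Summing over the columns gives
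$$\|(I-\pi_P)F\|_D^2\le\mu_D(P)\,\mathcal E(F) \tag{2.4}$$
and
$$\mathcal E(F)=\sum_{i<j}|a_{ij}|\,\bigl|F_i+\operatorname{sgn}(a_{ij})F_j\bigr|^2+\sum_is_i|F_i|^2. \tag{2.5}$$
Hence, for a diagonally dominant M-matrix, applying an $L$-Lipschitz map that fixes the origin to every row multiplies $\mathcal E$ by at most $L^2$. For other diagonally dominant matrices this remains true if the map is odd. This is the classical contraction property of Dirichlet forms [4].

Finally, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $C$ denotes absolute constants.

## 3. One vector per aggregate

### 3.1. Preliminaries

In this section $A$ is diagonally dominant and $P$ has the form (2.3). Call a nonzero vector *admissible* if its entries belong to $\{0,1\}$ when $A$ is an M-matrix, and to $\{0,1,-1\}$ otherwise. Let
$$e_k(v)=\min\bigl\{\|v^{(k)}-cq\|_D:\ c\in\mathbb R,\ q\text{ admissible}\bigr\}.$$
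The first lemma shows that a vector of low energy is close to a multiple of some admissible vector on each aggregate. At this stage, that vector may depend on $v$.

**Lemma 3.1.** *For every $v\in\mathbb R^n$,*
$$\sum_k e_k(v)^2\le\tfrac{100}{9}\,\mu_D(P)\,v^TAv. \tag{3.1}$$

*Proof.* Define $g_0:\mathbb R\to L^2(0,\infty)$ by $g_0(x)(t)=\sqrt2\,x|x|\,e^{-tx^2}$. This map is odd, $\|g_0(x)\|=|x|$, and for $x,y\ne0$ the cosine of the angle between $g_0(x)$ and $g_0(y)$ is $2xy/(x^2+y^2)$.

If $A$ is not an M-matrix, let $g=g_0$. If it is, let $g(x)=(g_0(x_+),g_0(x_-))$, where $x_\pm=\max(\pm x,0)$. The only effect of this change is that numbers of opposite signs have orthogonal images. In either case, let $\chi(x,y)$ be the cosine of the angle between $g(x)$ and $g(y)$.

For $xy>0$,
$$\|g(x)-g(y)\|^2=\frac{(x^2-y^2)^2}{x^2+y^2}\le2(x-y)^2,$$
whereas $\|g(x)-g(y)\|\le|x|+|y|=|x-y|$ for $xy\le0$. Let $F$ have rows $g(v_i)$, expressed in an orthonormal basis of their span. By (2.4) and (2.5),
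$$\|(I-\pi_P)F\|_D^2\le2\mu_D(P)\,v^TAv. \tag{3.2}$$

Let $\Delta_k$ be the contribution of the $k$-th aggregate to the left side. It suffices to prove $e_k(v)^2\le\frac{50}9\Delta_k$, and we may assume $v^{(k)}\ne0$.

Let $\Gamma$ be the Gram matrix of the vectors $\sqrt{d_i}F_i$ in this aggregate, and let $T=\operatorname{tr}\Gamma=\|v^{(k)}\|_D^2$. If $u$ is the unit vector proportional to $(\sqrt{d_i}\,p^{(k)}_i)$, then $\Delta_k=T-u^T\Gamma u$. Since $u^T\Gamma u\le\|\Gamma\|_F\le T$,
$$\Delta_k\ge\frac{T^2-\|\Gamma\|_F^2}{2T}
=\frac12\sum_j\frac{d_jv_j^2}{T}\sum_i d_iv_i^2\bigl(1-\chi(v_i,v_j)^2\bigr),$$
where both sums run over the nonzero entries of $v^{(k)}$. (This averaging is the rank one case of volume sampling [9].) The weights $d_jv_j^2/T$ sum to one. Hence some nonzero entry $c=v_j$ satisfies
$$\sum_id_iv_i^2\bigl(1-\chi(v_i,c)^2\bigr)\le2\Delta_k. \tag{3.3}$$

Next, for $x,y>0$,
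$$\min(x,|x-y|)\le\frac53\,x\,\frac{|x^2-y^2|}{x^2+y^2}=\frac53\,x\sqrt{1-\chi(x,y)^2}. \tag{3.4}$$
Indeed, it is enough to check that $5(x+y)\max(x,|x-y|)-3(x^2+y^2)\ge0$. This expression equals $(2x-y)(x+3y)$ for $x\ge y/2$, and $2y^2-8x^2$ for $x\le y/2$.

Round each $v_i$ to the nearest element of $\{0,c\}$ in the M-matrix case, and of $\{0,c,-c\}$ otherwise. For $v_i\ne0$, the squared error is at most $\frac{25}9v_i^2(1-\chi(v_i,c)^2)$. This follows from (3.4), except when $A$ is an M-matrix and $v_ic<0$, where it holds because $\chi(v_i,c)=0$. The rounded vector is $c$ times an admissible vector, so (3.3) gives $e_k(v)^2\le\frac{50}{9}\Delta_k$. ∎

### 3.2. Analysis

We now remove the dependence on $v$. For nonzero vectors on an aggregate, let $\sin(x,y)$ be the sine of the angle between their spans in the $D$-inner product. Let $q^{(k)}$ be an admissible vector minimizing $\sin(p^{(k)},q^{(k)})$, and set
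$$Q=\operatorname{blockdiag}\bigl(q^{(1)},\dots,q^{(n_c)}\bigr). \tag{3.5}$$

Finding $q^{(k)}$ amounts to minimizing $\|p^{(k)}-cq\|_D$ over $c$ and $q$. For fixed $c$, this is done by rounding each entry. A minimizer is therefore found by sorting the entries of $p^{(k)}$, or their absolute values, and trying each threshold.

**Theorem 3.2.** *Let $A$ be SPD and diagonally dominant, let $D$ be positive diagonal, and let $P$ have the form (2.3). Then the prolongation (3.5) satisfies*
$$\mu_D(Q)\le\tfrac{256}{9}\,\mu_D(P). \tag{3.6}$$
*Its entries belong to $\{0,1,-1\}$, and to $\{0,1\}$ if $A$ is an M-matrix.*

*Proof.* The quantity $\sin(x,y)$ is the norm of the difference of the orthogonal projectors onto two lines, so it obeys the triangle inequality. Fix $v$ and an aggregate with $v^{(k)}\neq0$, and let $q$ attain the minimum defining $e_k(v)$. By the choice of $q^{(k)}$,
$$\sin(v^{(k)},q^{(k)})\le\sin(v^{(k)},p^{(k)})+\sin(p^{(k)},q)\le2\sin(v^{(k)},p^{(k)})+\sin(v^{(k)},q).$$
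Multiply by $\|v^{(k)}\|_D$ and take the Euclidean norm over $k$. With Lemma 3.1, this gives
$$\|(I-\pi_Q)v\|_D\le2\|(I-\pi_P)v\|_D+\Bigl(\sum_ke_k(v)^2\Bigr)^{1/2}\le\Bigl(2+\frac{10}3\Bigr)\bigl(\mu_D(P)\,v^TAv\bigr)^{1/2}.\qquad∎$$

By (2.2), the convergence factors satisfy $1-\rho(Q)\ge\frac9{256}(1-\rho(P))$.

The zero rows of $Q$ correspond to nodes left outside the aggregation, a possibility already considered in [17]. They may also be gathered into one more aggregate, which only enlarges the range. Thus, for a diagonally dominant M-matrix, (3.6) holds for a piecewise constant prolongation with at most $n_c+1$ aggregates.

For M-matrices that are not diagonally dominant, the constant vector may be replaced by any positive $u$ with $Au\ge0$. One such vector is $A^{-1}\mathbf 1$.

**Corollary 3.3.** *Let $A$ be an SPD M-matrix, and let $u>0$ satisfy $Au\ge0$. For every $P$ of the form (2.3) there is a $Q$ of the same form, on the same aggregates, whose entries in row $i$ belong to $\{0,u_i\}$ and which satisfies (3.6).*

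*Proof.* With $U=\operatorname{diag}(u)$, the matrix $UAU$ is a diagonally dominant M-matrix. The substitution $(A,D,P)\mapsto(UAU,UDU,U^{-1}P)$ preserves (2.1). Apply Theorem 3.2 and transform back. ∎

### 3.3. Sharpness of the estimate

Consider a single aggregate and, for $\eta,t>0$,
$$A=\begin{pmatrix}1+\eta&-\eta&0\\-\eta&\eta+t&-t\\0&-t&t\end{pmatrix}.$$
The matrix $I-D^{-1}A$ is tridiagonal with zero diagonal, so its spectrum is symmetric about zero and $\lambda_2(D^{-1}A)=1$. The lowest eigenvector $p$ of $D^{-1}A$ therefore has $\mu_D(p)=1$.

For $q=(1,1,1)^T$, the test vector $(0,1,1)^T$ gives
$$\mu_D(q)\ge\frac{(1+\eta)(\eta+2t)}{\eta\,(1+2\eta+2t)}. \tag{3.7}$$
This is unbounded as $\eta\to0$, so zero entries must be allowed in Theorem 3.2.

Now let $\eta=1$ and $t\to\infty$. The right side of (3.7) tends to 2. Every other 0/1 vector $q$ has a zero entry, and the test vector $(1,1,1)^T$ gives $\mu_D(q)\ge\min(2,t)$. Hence the constant in (3.6) cannot be less than 2, whatever 0/1 vector is used.

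More importantly, the theorem does not extend to two vectors per aggregate.

**Proposition 3.4.** *For every $J\ge1$ there are an SPD diagonally dominant M-matrix of order $n<7\cdot2^J$ and a prolongation $P$ with at most two vectors per aggregate, with the following property. In each aggregate, choose disjoint subsets, at most as many as $P$ has columns there. If the columns of $Q$ are their indicator vectors, then*
$$\mu_D(Q)\ge\frac J{112}\,\mu_D(P),\qquad D=\operatorname{diag}(A).$$

*Proof.* We specify the edge weights $|a_{ij}|$ and the numbers $s_i$ in (2.5). Start from a path $0,1,\dots,2^J$ with unit weights. Set $s_0=2^{-J}$, and let all other $s_i$ vanish. Each path node is an aggregate on its own, with one vector.

For every dyadic interval $I=[a,b]\subset[0,2^J]$ of length $|I|\ge2$, let $c$ be its midpoint and $t_I=2^J/|I|$. To each $x\in\{a,c,b\}$ attach a new node $i$ by an edge of weight 1, and attach a further node $i'$ to $i$ by an edge of weight $t_I$. Both new nodes are said to have position $x$. The six new nodes form an aggregate, whose two vectors are the constant and the position.

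Given $v$, approximate it on this aggregate by the affine function $\varphi$ of position with $\varphi(a)=v_a$ and $\varphi(b)=v_b$. As $d_i\le2t_I$ and $d_{i'}=t_I$, the pair at position $x$ contributes at most
$$7t_I(v_i-v_x)^2+3t_I(v_{i'}-v_i)^2+7t_I(v_x-\varphi(x))^2$$
to the squared error. The last term occurs only for $x=c$. It then equals $\frac74\,2^Jh_I^2$, where $h_I=(2v_c-v_a-v_b)/\sqrt{|I|}$. The $h_I$ are coefficients of the sequence $(v_{x+1}-v_x)$ in the orthonormal Haar basis, so $\sum_Ih_I^2$ is at most the energy of the path. It follows that $\mu_D(P)\le7\cdot2^J$.

For $Q$, let $v$ be $2^J$ plus the position, so that $v^TAv=2^{J+1}$. In the aggregate of $I$, either some node lies in no chosen subset, or some subset contains two different positions. In both cases the squared error is at least $t_I|I|^2/8=2^J|I|/8$. Since $\sum_I|I|=J2^J$, we obtain $\mu_D(Q)\ge J2^J/16$. ∎

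## 4. Several vectors per aggregate and sparse prolongations

In view of Proposition 3.4, we now allow new aggregates, and slightly more of them. In this section $A$ is a diagonally dominant M-matrix, $P$ is any prolongation, and $\mu=\mu_D(P)$.

Let $\Pi=D^{1/2}\pi_PD^{-1/2}$, which is an orthogonal projector of rank $n_c$. Fix a symmetric matrix $Z\succeq\Pi$, and put
$$\zeta=\operatorname{tr}Z\ge n_c,\qquad\Lambda=\bigl\|\,|Z|\,\bigr\|\ge1, \tag{4.1}$$
where $|Z|$ is the entrywise absolute value. The main case is $Z=\Pi$. We shall see that the loss depends on $\Lambda$, which remains bounded for the prolongations of interest however large $n_c$ is.

### 4.1. Preliminaries

The first lemma is the counterpart of Lemma 3.1. Its radii and greedy selection are adapted from the facility location method of Mettu and Plaxton [16]. Its kernel is a classical positive definite kernel on hyperbolic space; see [11].

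**Lemma 4.1.** *Let $0<\delta\le1/10$. For every matrix $F$ with $n$ rows, there is a set $\mathcal C$ of at most $(1+8\delta)\zeta+1$ points such that*
$$\sum_id_i\operatorname{dist}(F_i,\mathcal C)^2\le C\delta^{-5}\ln(\Lambda/\delta)\,\mu\,\mathcal E(F).$$

*Proof.* Assume $F\ne0$, and set
$$\beta=5\delta^{-2}\ln(\Lambda/\delta),\qquad f=\frac{(1+2\beta)\,\mu\,\mathcal E(F)}{\delta\zeta}.$$

*Radii.* Let $W(y,\varrho)$ be the sum of the $d_i$ with $|F_i-y|\le\varrho$, and define
$$r_0(y)=\min\{\varrho>0:\varrho^2W(y,\varrho)\ge f\},\qquad r(y)=\min(r_0(y),|y|).$$
The first minimum exists by right continuity. Since $W(y',\varrho+|y-y'|)\ge W(y,\varrho)$, both functions are 1-Lipschitz. Moreover, $r$ vanishes only at the origin. Letting $\varrho$ increase to $r(y)$ in $W(y,\varrho)<f/\varrho^2$ shows that
$$W(y,\delta r(y))\le f/r(y)^2\qquad(y\ne0). \tag{4.2}$$
Write $r_i=r(F_i)$, $w_i=\sqrt{d_i}\,r_i$ and $T=\sum_iw_i^2$. We first bound $T$.

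*A Lipschitz image of $F$.* For $r_i,r_j>0$, let
$$\chi_{ij}=\left(\frac{2r_ir_j}{r_i^2+r_j^2+|F_i-F_j|^2}\right)^{\beta}.$$
Up to a positive constant, this equals
$$(r_ir_j)^\beta\int_0^\infty t^{\beta-1}e^{-tr_i^2}e^{-tr_j^2}e^{-t|F_i-F_j|^2}\,dt.$$
The Gaussian kernel is positive semidefinite, hence so is $(\chi_{ij})$. There is thus a matrix $G$ whose rows have inner products $r_ir_j\chi_{ij}$, with $G_i=0$ when $r_i=0$.

We have $|G_i|=r_i\le|F_i|$. Using $1-x^\beta\le\beta(1-x)$, we also have
$$|G_i-G_j|^2=(r_i-r_j)^2+2r_ir_j(1-\chi_{ij})\le(1+2\beta)|F_i-F_j|^2,$$
and the final bound holds as well if a radius vanishes. By (2.4) and (2.5),
$$\|(I-\pi_P)G\|_D^2\le(1+2\beta)\,\mu\,\mathcal E(F)=\delta f\zeta. \tag{4.3}$$

*The projection of $G$.* Let $\Gamma=D^{1/2}GG^TD^{1/2}$, whose nonzero entries are $w_iw_j\chi_{ij}$. Split $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ keeps the entries with $|F_i-F_j|\le\delta\min(r_i,r_j)$.

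For such pairs $r_j\le(1+\delta)r_i$, so (4.2) gives $\Gamma'w\le(1+\delta)^2fw$ entrywise. The matrix $\Gamma'$ is symmetric and nonnegative, and its rows vanish where $w$ does. Hence $\|\Gamma'\|\le(1+\delta)^2f$.

For the other pairs, suppose $0<r_i\le r_j$ and put $x=|F_i-F_j|/r_i>\delta$. Then $r_j\le(1+x)r_i$, and
$$\chi_{ij}\le\Bigl(1+\frac{x^2}{2(1+x)}\Bigr)^{-\beta}\le(1+\delta^2/4)^{-\beta}\le e^{-\beta\delta^2/5}=\delta/\Lambda.$$
Since $\Gamma\succeq0$ and $Z\succeq\Pi\succeq0$, it follows that
$$\|\pi_PG\|_D^2=\langle\Pi,\Gamma\rangle\le\langle Z,\Gamma\rangle\le\zeta\|\Gamma'\|+\frac\delta\Lambda\,w^T|Z|w\le(1+\delta)^2f\zeta+\delta T.$$
Adding (4.3) and using $\|G\|_D^2=T$, we obtain
$$T\le\frac{1+3\delta+\delta^2}{1-\delta}\,f\zeta\le2f\zeta. \tag{4.4}$$

*Choice of $\mathcal C$.* Among the points $0,F_1,\dots,F_n$, call $y\neq0$ *stable* if each of these points $y'$ with $|y'-y|\le r(y)$ satisfies $r(y')\ge(1-\delta)r(y)$. The closed ball of radius $r(y)$ about a stable point excludes the origin, so $r(y)=r_0(y)$. The rows in this ball therefore contribute at least $(1-\delta)^2f$ to $T$.

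Visit the stable points in order of nondecreasing radius, and keep a point if its ball is disjoint from the balls of those already kept. Let $\mathcal C$ consist of the kept points and the origin. By (4.4), the number of kept points is at most
$$\frac{1+3\delta+\delta^2}{(1-\delta)^3}\,\zeta\le(1+8\delta)\zeta.$$
The last inequality holds at $\delta=0$ and $\delta=1/10$, and in between by convexity.

From a nonzero point that is not stable, one can move a distance at most its radius and reach a point whose radius is less than $1-\delta$ times as large. Starting from $F_i$, such moves reach the origin or a stable point after a total distance at most $r_i/\delta$. That stable point has radius at most $r_i$, and so lies within $2r_i$ of a kept point. Thus $\operatorname{dist}(F_i,\mathcal C)\le3r_i/\delta$. The sum in the lemma is at most $9T/\delta^2\le18f\zeta/\delta^2$, as required. ∎

The set $\mathcal C$ depends on $F$, whereas we need one aggregation for all vectors. The next lemma provides it. Its proof combines the barrier function of Batson, Spielman and Srivastava [3], in the regularized form of [2], with exchange steps in the spirit of [1, 12].

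Consider points $z_1,\dots,z_n\in\mathbb R^k$ with weights $d_i$. Write $x^{\otimes2}=xx^T$ and $|x|_Y^2=x^TYx$. For a partition $\mathcal G$ whose parts $G_a$ have total weights $m_a$ and weighted means $y_a$, let
$$S(\mathcal G)=\sum_a\sum_{i\in G_a}d_i(z_i-y_a)^{\otimes2}.$$
Replacing $y_a$ by another point $c$ adds $m_a(y_a-c)^{\otimes2}$ to this sum. In particular, merging the parts $a$ and $b$ increases $S$ by at most $\min(m_a,m_b)(y_a-y_b)^{\otimes2}$, in the order $\preceq$.

**Lemma 4.2.** *Let $K\ge k$ be an integer and $M>0$. Assume that, for every SPD matrix $Y$ with trace 2, there is a set $\mathcal C$ of at most $K$ points with*
$$\sum_id_i\min_{c\in\mathcal C}|z_i-c|_Y^2\le M.$$
*Then, for each integer $0\le t\le K$, some partition into at most $K+2t$ parts satisfies*
$$\|S(\mathcal G)\|\le C\Bigl(\frac K{t+1}\Bigr)^3M.$$

*Proof.* *Cheap pairs.* Fix $Y$, its set $\mathcal C$, and any partition $\mathcal G$. By the triangle inequality,
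$$\sum_am_a\min_{c\in\mathcal C}|y_a-c|_Y^2\le2\bigl(\langle Y,S(\mathcal G)\rangle+M\bigr).$$
Take any $K+j$ parts, with $j\ge1$. Group their means according to the nearest point of $\mathcal C$, and mark in each group a mean closest to that point. At least $j$ means are unmarked. Each is within twice its distance to $\mathcal C$ of the marked mean of its group. Hence two of the $K+j$ parts satisfy
$$\min(m_a,m_b)\,|y_a-y_b|_Y^2\le\frac{8\bigl(\langle Y,S(\mathcal G)\rangle+M\bigr)}j. \tag{4.5}$$

*The potential.* For $\gamma>0$ and symmetric $S$, define
$$\Phi(S)=\frac{\operatorname{tr}S}k+\min_{u>\lambda_{\max}(S)}\Bigl(u+\frac{\gamma^2}k\operatorname{tr}(uI-S)^{-1}\Bigr).$$
This function is nondecreasing in the order $\preceq$. Let $u$ be the minimizer, $B=uI-S$ and $X=\gamma^2B^{-2}/k$. Stationarity in $u$ gives $\operatorname{tr}X=1$. We associate with $S$ the matrix $Y=X+I/k$, which has trace 2.

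For $S\succeq0$,
$$\|S\|\le\Phi(S)\le2\|S\|+2\gamma,\qquad\langle Y,S\rangle\le\Phi(S)\le\langle Y,S\rangle+2\gamma. \tag{4.6}$$
The first upper bound follows by trying $u=\|S\|+\gamma$. For the second pair of bounds, note that $\Phi(S)=\langle Y,S\rangle+2\gamma^2\operatorname{tr}(B^{-1})/k$, and that $\operatorname{tr}B^{-1}\le k/\gamma$ by the Cauchy–Schwarz inequality.

Further, if $R,R'\succeq0$ satisfy $\langle Y,R\rangle\le\gamma/(2k)$ and $\langle Y,R'\rangle\le\gamma/k$, then
$$\Phi(S+R-R')\le\Phi(S)+2\langle Y,R\rangle-\tfrac12\langle Y,R'\rangle. \tag{4.7}$$
To see this, note that $B^{-1}\preceq kY/(2\gamma)$. The matrices $H=2B^{-1/2}RB^{-1/2}$ and $H'=2B^{-1/2}R'B^{-1/2}$ thus have traces at most $1/2$ and $1$. Therefore $(I-H)^{-1}\preceq I+2H$ and $(I+H')^{-1}\preceq I-H'/2$. Now $B-R+R'$ is the midpoint of the SPD matrices $B-2R$ and $B+2R'$. By convexity of the trace of the inverse,
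$$\operatorname{tr}(B-R+R')^{-1}\le\operatorname{tr}B^{-1}+2\langle B^{-2},R\rangle-\tfrac12\langle B^{-2},R'\rangle.$$
Using the same $u$ for $S+R-R'$ gives (4.7).

*A partition with $O(K)$ parts.* Put $N=705K$, and let $\sigma$ be the least value of $\|S(\mathcal G)\|$ over partitions with at most $N$ parts. We claim that $\sigma\le64M$.

Suppose not, and take $\gamma=\sigma/4>16M$. Among these partitions, let $\mathcal G$ minimize $\Phi(S(\mathcal G))$. Write $S=S(\mathcal G)$, with associated matrix $Y$ and set $\mathcal C$. By (4.6), $4\gamma\le\Phi(S)\le10\gamma$, and hence
$$2\gamma\le\langle Y,S\rangle\le10\gamma.$$

Let $y(i)$ be the mean of the part containing $i$, and put
$$\alpha_i=d_i|z_i-y(i)|_Y^2,\qquad\alpha_i'=d_i\min_{c\in\mathcal C}|z_i-c|_Y^2.$$
The indices with $\alpha_i<16\alpha_i'$ contribute at most $16M<\gamma$ to $\sum_i\alpha_i$. Group the other indices by their nearest point of $\mathcal C$. In some group, belonging to $c$ say, the $\alpha_i$ sum to at least $\tau=\gamma/K$.

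If this group contains an index with $\alpha_i\ge\tau$, let $U=\{i\}$ and $R_1=0$. Otherwise choose a subset $U$ of the group with $\tau\le\sum_U\alpha_i\le2\tau$, and let $R_1=\sum_Ud_i(z_i-c)^{\otimes2}$. In both cases $\langle Y,R_1\rangle\le\tau/8$. Let $R'$ be $\sum_Ud_i(z_i-y(i))^{\otimes2}$, scaled down so that $\langle Y,R'\rangle=\tau$.

Remove the elements of $U$ from their parts and make $U$ a new part. The resulting partition $\mathcal G'$ satisfies $S(\mathcal G')\preceq S+R_1-R'$, and in particular $\langle Y,S(\mathcal G')\rangle\le10\gamma$. If it has $N+1$ parts, merge two of them as given by (4.5). This adds a matrix $R_2\succeq0$ with
$$\langle Y,R_2\rangle\le\frac{88\gamma}{704K+1}<\frac\tau8.$$
Otherwise put $R_2=0$. As $\tau\le\gamma/k$, we may apply (4.7) with $R=R_1+R_2$. It shows that $\Phi$ has strictly decreased. This contradiction proves the claim.

*Reduction to $K+2t$ parts.* Fix a partition $\mathcal G$ with at most $N$ parts and $\|S(\mathcal G)\|\le64M$. Number its parts by nondecreasing weight, and put $R_{ab}=m_a(y_a-y_b)^{\otimes2}$ for $a<b$. By (4.5), for every SPD $Y$ of trace 2, any $K+t+1$ parts include a pair with
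$$\langle Y,R_{ab}\rangle\le\theta:=\frac{1032M}{t+1}.$$

We build a rooted forest on the parts, using $\Phi$ with $\gamma=2k\theta$. Initially every part is a root and $\Sigma=0$. While there are more than $K+t$ roots, take the matrix $Y$ associated with $\Sigma$ and choose roots $a<b$ with $\langle Y,R_{ab}\rangle\le\theta$. Make $b$ the parent of $a$, and add $R_{ab}$ to $\Sigma$. The weights and means are not updated. There are at most $N$ steps, so (4.6) and (4.7) give
$$\|\Sigma\|\le2\gamma+2N\theta\le3N\theta.$$

Let $L=\lfloor N/(t+1)\rfloor+1$. Visit the parts in increasing order, and detach a part from its parent whenever its current subtree has at least $L$ vertices. The detached subtrees are disjoint, so there are at most $t$ of them, and at most $K+2t$ trees remain.

The subtree of every vertex other than a root now has fewer than $L$ vertices. Consequently, each path from a vertex to its root has fewer than $L$ edges, and each edge lies on fewer than $L$ such paths. Weights do not decrease towards the root, so the Cauchy–Schwarz inequality along these paths gives
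$$\sum_am_a\bigl(y_a-y_{\operatorname{root}(a)}\bigr)^{\otimes2}\preceq L^2\Sigma.$$
Merging the parts in each tree yields a partition with $\|S\|\le64M+3L^2N\theta$, which is the stated bound. ∎

### 4.2. Analysis

**Theorem 4.3.** *Let $A$ be an SPD diagonally dominant M-matrix, $D$ a positive diagonal matrix, and $P$ any prolongation. Let $\zeta$ and $\Lambda$ be as in (4.1), and let $0<\varepsilon\le1$. Then there is a piecewise constant prolongation $Q$, with at most $(1+\varepsilon)\zeta+1$ aggregates, such that*
$$\mu_D(Q)\le C\varepsilon^{-8}\ln(10\Lambda/\varepsilon)\,\mu_D(P). \tag{4.8}$$

*Proof.* On the kernel of $\pi_P$, which has codimension $n_c$, one has $\|v\|_D^2\le\mu\,v^TAv$. Hence $\lambda_{n_c+1}(D^{-1}A)\ge1/\mu$. Let the columns of $V$ be the first $n_c$ eigenvectors of $D^{-1}A$, normalized by $V^TAV=I$, and let $z_i^T$ be the rows of $V$.

Set $\delta=\varepsilon/10$. For an SPD matrix $Y$ of trace 2, the matrix $F=VY^{1/2}$ has $\mathcal E(F)=2$. Lemma 4.1 thus provides the hypothesis of Lemma 4.2, with
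$$k=n_c,\qquad K=\lfloor(1+8\delta)\zeta\rfloor+1,\qquad M=C\delta^{-5}\ln(\Lambda/\delta)\,\mu.$$
Take $t=\lfloor\delta\zeta\rfloor$, so that $K/(t+1)\le3/\delta$. We obtain a partition $\mathcal G$ with at most $(1+\varepsilon)\zeta+1$ parts and $\|S(\mathcal G)\|\le C\delta^{-3}M$. Let $Q$ be its piecewise constant prolongation.

Write any $v$ as $Vx+v'$, with $v'$ in the span of the remaining eigenvectors. Then $v^TAv=|x|^2+v'^TAv'$, while
$$\|(I-\pi_Q)Vx\|_D^2=x^TS(\mathcal G)x,\qquad\|(I-\pi_Q)v'\|_D^2\le\|v'\|_D^2\le\mu\,v'^TAv'.$$
The triangle and Cauchy–Schwarz inequalities give $\mu_D(Q)\le\|S(\mathcal G)\|+\mu$, and (4.8) follows. ∎

It remains to choose $Z$. Below, $C_\varepsilon$ depends only on $\varepsilon$.

**Corollary 4.4.** *Let $A$, $D$ and $\varepsilon$ be as in Theorem 4.3. In each of the following cases, there is a piecewise constant prolongation $Q$ with at most $(1+\varepsilon)n_c+1$ aggregates that satisfies the stated bound.*

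*(a) If $P$ has at most $m$ vectors per aggregate, then*
$$\mu_D(Q)\le C_\varepsilon\ln(2m)\,\mu_D(P).$$

*(b) If $P$ has at most $m$ nonzero entries per row, and $P^TDP$, symmetrically scaled to have unit diagonal, has spectral condition number $\kappa$, then*
$$\mu_D(Q)\le C_\varepsilon\,\kappa\ln(2m)\,\mu_D(P).$$

*Proof.* (a) Take $Z=\Pi$. It is block diagonal, and its blocks are orthogonal projectors of rank at most $m$. Their Frobenius norms are at most $\sqrt m$, so $\Lambda\le\sqrt m$.

(b) Let $\widehat P$ be $D^{1/2}P$ with its columns normalized, and let $\lambda=\|\widehat P\|^2\ge1$. The Cauchy–Schwarz inequality in each row gives $\|\,|\widehat P|\,\|^2\le m$. With $\varepsilon'=\varepsilon/3$ and $j=\lceil\kappa\ln(1+1/\varepsilon')\rceil$, put
$$Z=(1+\varepsilon')\Bigl(I-\bigl(I-\lambda^{-1}\widehat P\widehat P^T\bigr)^j\Bigr).$$
This matrix vanishes on the kernel of $\Pi$. On the range of $\Pi$, its eigenvalues lie between $(1+\varepsilon')(1-e^{-j/\kappa})\ge1$ and $1+\varepsilon'$. Thus $Z\succeq\Pi$ and $\zeta\le(1+\varepsilon')n_c$. Expanding the power gives $\Lambda\le2(1+m)^j$. Apply Theorem 4.3 with $\varepsilon'$, and note that $(1+\varepsilon')^2\le1+\varepsilon$. ∎

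Part (a) covers spectral coarse spaces built on disjoint aggregates of any size. Part (b) allows overlapping columns. It applies to classical interpolation and to smoothed aggregation whenever $m$ and $\kappa$ are bounded.

### 4.3. Sharpness of the estimate

The logarithm in Corollary 4.4 is already needed for boxwise aggregates and the Poisson problem, if the space dimension may grow. The proof is a volume count. Cubes of high dimension play a similar role for higher order Cheeger inequalities [15].

**Theorem 4.5.** *For every sufficiently large $m$, there are an SPD diagonally dominant M-matrix $A$ and a prolongation $P$, with $n_c$ as large as desired, for which the following holds with $D=\operatorname{diag}(A)$. The prolongation $P$ has $D$-orthogonal columns, at most $m$ vectors per aggregate, and $\mu_D(P)\le8$. Every $Q$ of the form (2.3), on any aggregation with at most $m^{1/8}n_c$ aggregates, has*
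$$\mu_D(Q)\ge\frac{\lfloor\log_2m\rfloor}{200}.$$

*Proof.* Let $\ell=\lfloor\log_2m\rfloor$, and assume $\ell\ge250$. Let $A$ be the $(2\ell+1)$-point Dirichlet Laplacian on $\{1,\dots,N\}^\ell$, where $N\ge\ell$ is even. Thus $n=N^\ell$ and $D=2\ell I$.

Aggregate the grid into boxes of side 2. The graph Laplacian of a box has eigenvalues $2j$ with multiplicities $\binom\ell j$. On each box, let $P$ contain orthogonal eigenvectors for all $j\le\ell/8$. The remaining eigenvalues exceed $\ell/4$, and $A$ dominates the direct sum of the box Laplacians. Hence $\mu_D(P)\le8$, by the local argument of [17, Theorem 3.2]. Each box carries at most $2^\ell\le m$ vectors, and Hoeffding's inequality gives
$$n_c=n\,2^{-\ell}\sum_{j\le\ell/8}\binom\ell j\le n\,e^{-9\ell/32}\le n\,e^{-0.28\ell}.$$

Let $F$ have rows $F_x$ with Gram matrix $\Gamma_{xy}=e^{-|x-y|^2/\ell}$. The rows are unit vectors, and rows of adjacent nodes have squared distance at most $2/\ell$. By (2.5),
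$$\mathcal E(F)\le2n+2\ell N^{\ell-1}\le4n.$$
The number $b$ of points $z\in\mathbb Z^\ell$ with $|z|^2\le\ell/50$ satisfies
$$b\le e^{3\ell/50}\Bigl(\sum_{j\in\mathbb Z}e^{-3j^2}\Bigr)^\ell\le e^{0.06\ell}\,1.1^\ell\le e^{0.16\ell}.$$
On any set $G$ of nodes, the principal submatrix of $\Gamma$ has row sums, and hence largest eigenvalue, at most $b+e^{-1/50}|G|$.

Now let $Q$ have $n_c'\le m^{1/8}n_c\le e^{\ell/10}n_c$ aggregates. Then $n_c'b\le ne^{-\ell/50}$. Since $Q$ has one vector per aggregate,
$$\|(I-\pi_Q)F\|_D^2\ge2\ell\bigl(n-n_c'b-e^{-1/50}n\bigr)\ge2\ell n\bigl(1-e^{-5}-e^{-1/50}\bigr)\ge\frac{\ell n}{50}.$$
By (2.4), $\mu_D(Q)\ge\ell/200$. ∎

This $P$ also has at most $m$ nonzero entries per row and $\kappa=1$. The dependence on $m$ is therefore optimal in both parts of Corollary 4.4.

## 5. Closing remarks

For SPD diagonally dominant M-matrices, we have bounded what can be gained in $\mu_D$ over piecewise constant prolongation:

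- with one vector per aggregate, the largest gain over 0/1 vectors on the same aggregates is a constant between $2$ and $256/9$;
- with $m$ vectors per aggregate, or $m$ entries per row and bounded $\kappa$, the largest gain over the best aggregation with at most $(1+\varepsilon)n_c+1$ aggregates is of order $\log m$, for fixed $\varepsilon$ and $m\to\infty$.

The upper bounds extend to any matrix that is spectrally equivalent to one in this class, with the ratio of the equivalence constants as an extra factor. For such problems, and bounded $m$ and $\kappa$, a suitable choice of aggregates thus achieves whatever two-grid robustness the prolongation weights can achieve.

The results concern two-grid methods whose smoother is diagonal or spectrally equivalent to a diagonal matrix. They do not compare V-cycles, for which the energy of the coarse basis functions also matters. The rounding of Section 3 requires only sorting, but Section 4 gives an existence result, with large constants and aggregates that may be disconnected. We have not determined the best constant in Theorem 3.2, the best dependence on $\varepsilon$, or whether the dependence on $\kappa$ can be removed.

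## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, *Near-optimal discrete optimization for experimental design: a regret minimization approach*, Math. Program., 186 (2021).

[2] Z. Allen-Zhu, Z. Liao, and L. Orecchia, *Spectral sparsification and regret minimization beyond matrix multiplicative updates*, in Proc. STOC, 2015.

[3] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).

[4] A. Beurling and J. Deny, *Dirichlet spaces*, Proc. Nat. Acad. Sci. USA, 45 (1959).

[5] M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick, and J. Ruge, *Adaptive smoothed aggregation (αSA)*, SIAM J. Sci. Comput., 25 (2004).

[6] M. Brezina and P. S. Vassilevski, *Smoothed aggregation spectral element agglomeration AMG: SA-ρAMGe*, in Proc. Large-Scale Scientific Computing, 2011.

[7] P. D'Ambra, F. Durastante, S. Filippone, and L. Zikatanov, *Automatic coarsening in algebraic multigrid utilizing quality measures for matching-based aggregations*, arXiv:2001.09969.

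[8] P. D'Ambra and P. S. Vassilevski, *Adaptive AMG with coarsening based on compatible weighted matching*, Comput. Vis. Sci., 16 (2013).

[9] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006).

[10] R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, *On two-grid convergence estimates*, Numer. Linear Algebra Appl., 12 (2005).

[11] J. Faraut and K. Harzallah, *Distances hilbertiennes invariantes sur un espace homogène*, Ann. Inst. Fourier, 24 (1974).

[12] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, *A local search approximation algorithm for k-means clustering*, Comput. Geom., 28 (2004).

[13] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, arXiv:2606.18404.

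[14] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, *Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap*, arXiv:1301.5584.

[15] J. R. Lee, S. Oveis Gharan, and L. Trevisan, *Multi-way spectral partitioning and higher-order Cheeger inequalities*, arXiv:1111.1055.

[16] R. R. Mettu and C. G. Plaxton, *The online median problem*, SIAM J. Comput., 32 (2003).

[17] A. Napov and Y. Notay, *Algebraic analysis of aggregation-based multigrid*, Numer. Linear Algebra Appl., 18 (2011). Theorem numbers refer to the short version.

[18] S. Oveis Gharan and L. Trevisan, *Partitioning into expanders*, arXiv:1309.3223.

[19] R. Peng, H. Sun, and L. Zanetti, *Partitioning well-clustered graphs: spectral clustering works!*, arXiv:1411.2021.

[20] J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer., 26 (2017).
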